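# Undecidability of Inclusion for Elementary Formal Systems with Two Clauses

Claude

*Autonomous unpublished manuscript*

**SUMMARY** An elementary formal system (EFS) is a logic program whose terms are string patterns. Kato, Matsumoto and Miyahara proved that the class $rEFS$ of restricted two-clause EFSs is exactly learnable in polynomial time from membership and superset queries. We ask whether a teacher who knows the target can answer arbitrary queries of these types. For superset queries, no algorithm can. We show that inclusion between two languages of $rEFS$ is undecidable over every alphabet with at least two symbols. Each of the two systems has one fact and one recursive rule, and no pattern repeats a variable. Consequently, the length of a shortest counterexample to a superset or subset query has no computable bound.

**key words:** elementary formal systems, regular patterns, inclusion problem, query learning

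## 1. Introduction

An EFS generates strings by means of definite clauses. For example,
$$\Gamma_1=\{p(bxb)\leftarrow,\ \ p(ayc)\leftarrow p(y)\}$$
generates the strings $a^nbwbc^n$ with $n\ge0$ and $w$ nonempty. Replacing $ayc$ by $aaycc$ gives a system $\Gamma_2$ with $L(\Gamma_2)\subseteq L(\Gamma_1)$. Both belong to the class $rEFS$ of Kato, Matsumoto and Miyahara [8].

It is shown in [8] that $rEFS$ is learnable in polynomial time from membership and superset queries when the alphabet has at least five symbols. A superset query [2] names a system $\Gamma$ in $rEFS$ and asks whether $L(\Gamma_*)\subseteq L(\Gamma)$, where $\Gamma_*$ is the target. The learning model takes the oracle for these queries as given. In this paper, we ask whether it can be implemented from a description of $\Gamma_*$, and we prove that it cannot.

Systems with one fact and one recursive rule were studied in inductive inference by Shinohara [11] and by Uemura and Sato [12]. To our knowledge, the decidability of inclusion in $rEFS$ has not been considered. Inclusion is decidable for finite unions of regular pattern languages, and it has a syntactic characterization over large alphabets [10]. It is undecidable for general patterns [7], even over a fixed alphabet [5], but those proofs need repeated variables. It is also undecidable for simple deterministic grammars [6], where the number of rules is unrestricted. Our result needs no repeated variables and only two clauses. Two is the minimum, since a single clause of our kind generates a regular language.

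The proof is a reduction from two-counter machines [9]. We borrow the principle that a wrong machine step should let some run obtain a higher score. It comes from the undecidability proofs for max-plus automata due to Colcombet (see [4]) and to Almagor, Boker and Kupferman [1]. The difficulty here is that a system in $rEFS$ has no states and no choice of recursive rule, and its variables may skip any part of a string.

Section 2 fixes notation, and Sect. 3 prepares the machines. Section 4 proves the undecidability theorem. Section 5 gives its consequences for queries.

## 2. Preliminaries

Let $\Sigma$ be a finite alphabet. A *pattern* is a nonempty string of symbols of $\Sigma$ and variables. It is *regular* if no variable occurs twice. An *instance* of a pattern is obtained by substituting patterns for its variables, so the empty string is never substituted. The set of constant instances of $\pi$ is $L(\pi)$.

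**Definition 1:** [8] The class $rEFS$ consists of the following systems, in which all patterns are regular.

1. Systems of one or two facts $p(\pi)\leftarrow$.
2. Systems $\{p(\pi)\leftarrow,\ p(\tau)\leftarrow p(x_1),\dots,p(x_n)\}$, written $(\pi,\tau)$, where $\pi$ contains a variable and $x_1,\dots,x_n$ $(n\ge1)$ are all the variables of $\tau$.

The language $L(\Gamma)$ is the set of constant strings $w$ for which $p(w)$ is provable. A system is *reduced* if deleting any clause changes its language.

All these languages are context-free. We use systems of the form
$$\pi=u\,x\,v,\qquad \tau=s\,x_1w_1x_2\cdots w_{n-1}x_n\,t,$$
where $u,v,s,t,w_k$ are constant strings.

A *tree* of such a system is a finite ordered tree whose internal nodes have $n$ children. The pattern of a leaf is $\pi$ with a fresh variable. The pattern of an internal node is $\tau$ with the patterns of its children substituted. The language of the system is the union of the languages of these patterns.

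The *left depth* of a tree is the distance from its root to its leftmost leaf, and the *right depth* is defined symmetrically. A *junction* is the place between two adjacent children of a node. The junction between children $k$ and $k+1$ has *type* $(a,k,b)$, where $a$ is the right depth of child $k$ and $b$ is the left depth of child $k+1$. Its *block* is the string
$$[a,k,b]=v\,t^a\,w_k\,s^b\,u .$$
By induction, a tree with left depth $D$, right depth $E$ and blocks $B_1,\dots,B_r$ from left to right has the pattern
$$s^Du\;y_0\,B_1\,y_1\cdots B_r\,y_r\;v\,t^E. \tag{1}$$

**Example 1:** Let $\pi=bxb$ and $\tau=ax_1x_2c$. Consider the tree whose first child has two leaves and whose second child is a leaf. Its blocks are $[0,1,0]=bb$ and $[1,1,0]=bcb$. Its pattern is $aab\,y_0\,bb\,y_1\,bcb\,y_2\,bc$.

## 3. Counter Machines

**Definition 2:** A *machine* $M$ has states $0,\dots,f$, where $f\ge1$, and finitely many transitions $(p,\delta,\eta,p')$ with $\delta,\eta\in\mathbb Z$. A transition may be marked as an $X$-test or as a $Y$-test. It leads from $(p,X,Y)$ to $(p',X+\delta,Y+\eta)$, provided that both new counter values are nonnegative and the new value of the tested counter, if any, is zero. The machine *accepts* if $(f,0,0)$ is reachable from $(0,0,0)$.

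Put
$$\phi(p)=2^p-1,\quad N=2^{f+1},\quad J=N+1,\quad K=N+2,\quad m=3K^2 .$$
We call $M$ *normal* if it satisfies the following conditions.

**N-1** Every transition has $p\ne p'$, and no two transitions have the same pair $(p,p')$.

**N-2** Every $X$-test leads to state $0$.

**N-3** Every update $(\delta,\eta)$ is either $(\delta,0)$ with $|\delta|\le J$, or $\pm(2J,-1)$.

**Lemma 1:** The halting problem reduces to acceptance for normal machines.

**Proof.** The halting problem reduces to halting of two-register programs started with empty registers [9]. We code these programs by residues, following Conway [3].

Number the instructions $1,\dots,r-1$, the initial one being $1$. Code instruction $i$ with register contents $R_1,R_2$ by $z=i+r2^{R_1}3^{R_2}$. Write $z=6rk+j$ with $0\le j<6r$. The residue $j$ determines $i$ and which registers are zero. Unless $i$ is the halting instruction, the next code is $\alpha_jk+\gamma_j$ for nonnegative integers $\alpha_j,\gamma_j$ depending only on $j$.

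The machine represents $z$ by $(0,0,z)$. For every $j$ not divisible by $r$, it has the following branch from state $0$.

1. Subtract $j$ from $Y$.
2. Repeatedly subtract $6r$ from $Y$ and add $1$ to $X$. Then test $Y=0$.
3. Repeatedly subtract $1$ from $X$ and add $\alpha_j$ to $Y$.
4. Add $\gamma_j$ to $Y$, and return to state $0$ by an $X$-test.

If $j$ indicates halting, the branch instead leaves $X$ unchanged in step 2 and then enters $f$. One further branch tests $Y=0$, adds $r+1$ to $Y$ and returns to $0$. This machine accepts exactly when the program halts, and it satisfies N-2.

Subdivide the transitions so that N-1 holds, tests change no counter, and every other transition changes at most one counter by one. Then replace each increment of $Y$ by the three updates $(J,0),(J,0),(-2J,1)$. Replace each decrement of $Y$ by $(2J,-1),(-J,0),(-J,0)$. The number of states does not depend on $J$, so the states can be numbered and $J$ fixed afterwards. □

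Fix a normal machine $M$. For a state $p$ and integers $X,Y,H$, put $h_3=H+X-Y$. Define $\mathrm{val}(p,X,Y,H)=(h_1,h_2,P)$ by
$$h_1=h_3-1-KX-\phi(p),\qquad h_2=h_3+KY,\qquad P=Nh_3+\phi(p). \tag{2}$$
The three entries determine $p,X,Y$, and their sum is $KH-1$.

A *command* is a transition or the extra symbol *halt*. Each command $e$ has an *increment* $(d_1,d_2,d_3)$. For a transition $(p,\delta,\eta,p')$, put $\omega=\delta-\eta$ and
$$d_3=N(m+\omega)+\phi(p')-\phi(p),\qquad d_2=m+\omega+K\eta,\qquad d_1=Km-d_2-d_3 .$$
For *halt*, put $\eta=0$ and
$$d_3=N(m-1)-1-\phi(f),\qquad d_2=m-2,\qquad d_1=m-2+\phi(f).$$

Let $\lambda(i)=\lfloor (i+\phi(f))/N\rfloor$, and let $\kappa(i)$ be the integer of $[m-J,m+J]$ nearest to $\lambda(i)$. Both $\kappa$ and $\lambda-\kappa$ are nondecreasing. A residue modulo $N$ is *live* if it equals $\phi(p)$ for some state $p$, and *dead* otherwise.

**Lemma 2:** The following statements hold.

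1. Adding the increment of $(p,\delta,\eta,p')$ to $\mathrm{val}(p,X,Y,H)$ gives $\mathrm{val}(p',X+\delta,Y+\eta,H+m)$.
2. Adding the increment of *halt* to $\mathrm{val}(f,0,0,H)$ gives $(H'-2,\ H'-1,\ NH'-1)$, where $H'=H+m-1$.
3. Every command has $d_1\ge1$, $d_3\ge N$, $\kappa(d_3)=d_2$ and $\lambda(d_3)-\kappa(d_3)=-K\eta$.
4. If a transition starts in $p$ and $q\ne p$ is a state, then $\phi(q)+d_3$ is dead. Distinct commands have distinct $d_3$.

**Proof.** Statements 1 and 2 follow by substitution.

For a transition, $d_1=m+\omega-K\delta-\phi(p')+\phi(p)$. The lower bounds in statement 3 follow from $|\omega|<2K$, $|\delta|\le 2K-2$ and $m=3K^2$. Since $2\phi(f)=N-2$, we have $\lambda(d_3)=m+\omega$. If $\eta=0$, then $|\omega|\le J$ and $d_2=m+\omega$. Otherwise $\omega=\pm(2J+1)$ and $d_2=m\pm J$. For *halt*, the bounds are clear and $\lambda(d_3)=m-2$. This proves statement 3.

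Suppose that $\phi(q)+d_3\equiv\phi(q')\pmod N$. Then $2^q+2^{p'}\equiv2^p+2^{q'}$. Both sides lie in $[2,N]$, so they are equal. As $p\ne p'$, we get $q=p$ and $q'=p'$. With N-1, the same argument shows that distinct transitions have distinct $d_3$ modulo $N$. Finally, $d_3+\phi(f)\equiv N-1$ holds only for *halt*. □

## 4. Undecidability of Inclusion for Restricted EFSs

We state the main theorem first. Its proof follows the construction and five lemmas.

**Theorem 1:** Let $|\Sigma|\ge2$. It is undecidable whether $L(\Gamma_*)\subseteq L(\Gamma)$ for given reduced systems $\Gamma_*,\Gamma\in rEFS$ over $\Sigma$. More precisely, the problem is $\Pi^0_1$-complete.

The idea is as follows. Each node on the leftmost path of a $\Gamma_*$-tree, except the lowest, offers a command or a reset. To generate the same string, a $\Gamma$-tree needs $m$ nodes on its own leftmost path for each of them. It can grow this path in three ways, whose progress is measured by $h_1$, $h_2$ and $P/N$. Since the sum $h_1+h_2+P$ is prescribed, one of the three ways normally gets far enough. All three fall short only when the commands spell an accepting computation followed by *halt*.

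We first work over an alphabet $\Delta$ depending on $M$. Its symbols are $\mathtt s,\mathtt t,\mathtt u,\mathtt v,\mathtt g,\circ,\#$, the symbols $\mathtt c_0,\dots,\mathtt c_{N-1}$, and the symbols $\mathtt e_k$ used below.

**The system $\Gamma$.** Put $\Gamma=(\pi,\tau)$, where
$$\pi=\mathtt{uss}\,x\,\mathtt v,\qquad \tau=\mathtt s\,x_1G_1x_2\cdots G_{\nu-1}x_\nu\,\mathtt t .$$
From now on, a *block* means a block of $\Gamma$, that is, a string
$$[a,k,b]=\mathtt v\,\mathtt t^a\,G_k\,\mathtt s^b\,\mathtt{uss}.$$
We call the indices $1,\dots,\nu-1$ *gates*. Gate $1$ has the word $G_1=\mathtt g$. There are $N$ *control gates* $c_0,\dots,c_{N-1}$, with words $\mathtt c_0,\dots,\mathtt c_{N-1}$. The remaining gates are called *private* and are specified below. Put
$$A_1=[m,1,m-1],\qquad A_2=[m+1,1,m],\qquad A_3=[m+2,1,m+1],$$
$$I=[m,1,m+1],\qquad Z=[m+1,1,1],\qquad C_i=[m+1,c_i,m+1].$$

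Let $S$ be the list $C_{N-1},\dots,C_1,C_0,A_3$. Let $S'$ be $S$ with the blocks $C_i$ for live $i$ deleted. Writing repetition as an exponent, define the list
$$\Pi(d)=I,\ S',\ A_2^{\kappa(1)},\ S,\ A_2^{\kappa(2)-\kappa(1)},\ S,\ \dots,\ A_2^{\kappa(d)-\kappa(d-1)},\ S .$$
It has $d$ copies of $S$ and $\kappa(d)$ copies of $A_2$, and it is a prefix of $\Pi(d+1)$.

For a command $e$, let $k_e-1$ be the number of blocks in $\Pi(d_3(e))$. The numbers $k_e$ are distinct by Lemma 2, and we let $\ell$ be the largest. Let $\beta_1,\dots,\beta_{\ell-1}$ be the longest of the lists $\Pi(d_3(e))$. Put $\beta_\ell=Z$ and $\beta_{\ell+1}=A_1$.

**The system $\Gamma_*$.** Put $\Gamma_*=(\pi_*,\tau_*)$, where
$$\pi_*=u_*\,x\,v_*,\qquad \tau_*=s_*\,x_1w_1x_2\cdots w_{\ell+1}x_{\ell+2}\,t_* .$$
The string $w_k$ is $\mathtt e_k\beta_k$ with its last two symbols $\mathtt{ss}$ deleted. The other strings are
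$$s_*=\mathtt s^m,\qquad u_*=\mathtt{suss}\,R\,F,\qquad v_*=\Lambda\,\mathtt{vt},\qquad t_*=\Lambda\,\mathtt v\mathtt t^{m+1},$$
where $F$ is specified below and
$$\Lambda=\mathtt v\mathtt t^m\circ\mathtt v\mathtt t^{m+1}\circ{},\qquad R={}\circ\mathtt{uss}\circ\mathtt s^{m-1}\mathtt{uss}\circ\mathtt s^{m+1}\mathtt{uss}.$$

**The private gates.** Each private gate $g$ recognizes certain $\Gamma_*$-junctions of type $(a,k,0)$. It is given by an index $k$, a case for $a$, and a pair $(q,b)$. Its *special block* is $[q,g,b]$.

| Index $k$ | Case | $(q,b)$ | Special block |
|---|---|---|---|
| $k\le\ell$, not of the form $k_e$ | $a\ge1$ | $(m,0)$ | a reset |
| $k_e$ | $a=j$, one gate for each $1\le j\le d_1(e)$ | $(m,0)$ | a reset |
| $k_e$, $e$ an $X$-test | $a\ge d_1(e)+1$ | $(m+1,m-1)$ | closing block of $e$ |
| $k_e$, $e$ a $Y$-test | $a\ge d_1(e)+1$ | $(m,m+1)$ | closing block of $e$ |
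| $k_e$, $e=$ *halt* | $a\ge d_1(e)+1$ | $(m,m-1)$ | closing block of $e$ |

The block $Z$ is also called a reset.

To define $G_g$, take the string $v_*t_*^{\,j}w_k\mathtt{suss}R$ in the case $a=j$, and the string $t_*^{\,j}w_k\mathtt{suss}R$ in the case $a\ge j$. The word $G_g$ is the substring that begins at the $\circ$ of $\mathtt v\mathtt t^q\circ$ in the first $\Lambda$ and ends at the $\circ$ of $\circ\,\mathtt s^b\mathtt u$ in $R$.

The gates are ordered as follows: gate $1$, the gates of the closing blocks of $Y$-tests, the gates $c_0,\dots,c_{N-1}$, and all other private gates.

**The free blocks.** The following blocks are called *free*.

**F-1** $[q,k,q]$ for every gate $k$ and $0\le q\le m$.

**F-2** $[m+1,k,m+1]$ for every private gate $k$.

**F-3** $[m+1,k,m]$ for every control gate $k$.

If $B_1,\dots,B_r$ are all the free blocks, put
$$F=\#(B_1\#\cdots B_r\#)^\mu,\qquad \mu=(m+2)\nu^{m+2}.$$
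No gate word involves $F$, so this completes the construction.

Let $T$ be a $\Gamma_*$-tree. A junction of $T$ of type $(a,k,b)$ with $b\ge1$ *emits* $\beta_k$. A junction of type $(a,k,0)$ emits the special block of the private gate with index $k$ whose case contains $a$, if there is such a gate. The *trace* of $T$ is the list of emitted blocks from left to right. Let $W(T)$ be the pattern of $T$ with every variable replaced by $\#$.

**Lemma 3:** The occurrences of blocks in $W(T)$ are exactly the free blocks listed in the copies of $F$, together with one occurrence of each emitted block at its junction. A copy of $F$ lies before the first emitted block, after the last, and between any two.

**Proof.** No block contains $\#$, so cut $W(T)$ at these symbols. The first and last pieces contain no gate word. Every other nonempty piece is a listed free block or a junction piece
$$v_*\,t_*^{\,a}\,w_k\,\mathtt s^{mb+1}\mathtt{uss}\,R .$$
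A piece contains at most one of the symbols $\mathtt g,\mathtt c_i$, and at most one symbol $\mathtt e_k$. An occurrence of a gate word extends to at most one block of that gate.

Consider the words $\mathtt g$ and $\mathtt c_i$. Apart from their own free blocks, they occur only inside a string $w_k$. There they extend to a block exactly when $w_k$ is followed by $\mathtt{ss}$, and that block is $\beta_k$. In a junction piece this happens exactly when $b\ge1$. It never happens inside a private gate word, where $w_k$ is followed by $\mathtt{su}$.

An occurrence of a private gate word is aligned by its symbol $\mathtt e_k$. In a junction piece, its part to the right of $\mathtt e_k$ matches exactly when $b=0$. To the left of $\mathtt e_k$, read the lengths of the maximal runs of $\mathtt t$ from right to left. Each $t_*$ gives $m+1,m+1,m$, while $v_*$ gives $1,m+1,m$. Hence the left part matches exactly when $a$ belongs to the case of the gate. The resulting block is the special one.

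Two different gates with the same index disagree on a complete run of $\mathtt t$ contained in both words. So neither word occurs in a free block of the other.

The last assertion holds because every leaf contributes a copy of $F$. □

For a command $e$, let $\sigma(e)$ be the list $\Pi(d_3(e))$, followed by $d_1(e)$ copies of $A_1$, followed by the closing block of $e$ if it has one. By Lemma 2, $\sigma(e)$ contains $d_1$ copies of $A_1$, $d_2$ copies of $A_2$ and $d_3$ copies of $S$.

**Lemma 4:** The following statements hold.

1. If $T$ has left depth $D\ge1$, its trace has a subsequence $E_1\cdots E_{D-1}$ in which each $E_i$ is a reset or a list $\sigma(e)$.
2. For any commands $e_1,\dots,e_l$, some tree of left depth $l+1$ has exactly the trace $\sigma(e_1)\cdots\sigma(e_l)$.

**Proof.** For statement 1, take a node of left depth at least $2$ on the leftmost path. Let $k$ be maximal such that its children $1,\dots,k$ are internal nodes. If $k>\ell$, the node emits $Z$. Otherwise it has a junction of type $(a,k,0)$ with $a\ge1$. This junction emits a reset unless $k=k_e$ and $a>d_1(e)$ for some $e$.

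In that remaining case, the first $k-1$ junctions of the node emit $\Pi(d_3(e))$. The rightmost path of child $k$ then emits $a-1\ge d_1(e)$ copies of $\beta_{\ell+1}=A_1$. Finally, junction $k$ emits the closing block, if any. No junction used here lies inside the first child, so successive nodes contribute in order.

For statement 2, start with a node whose children are leaves. For each command $e$ in turn, add a new root whose first child is the tree built so far. Its children $2,\dots,k_e-1$ are nodes whose children are leaves. Its child $k_e$ has $d_1(e)+1$ internal nodes, all on its rightmost path. Its other children are leaves. The new junctions emit exactly $\sigma(e)$. □

A *run* over a list of blocks is a finite sequence of blocks with the following properties.

- It starts with $[0,1,0]$ and passes through the gates $1,\dots,\nu-1$ cyclically.
- If $[a',k',b']$ follows $[a,k,b]$, then $a'=b$ when $k'\ne1$, and $a'=b+1$ when $k'=1$.
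- Its non-free blocks form a subsequence of the list.

The $h$-th pass through the gates is *level* $h$. The third entry of the latest block is the current *track*. A prefix of a run is again a run over the same list.

**Lemma 5:** Let $T$ have left depth $D\ge1$. Suppose that a run over its trace consists of exactly $mD+1$ complete levels and ends on track $m$. Then the pattern of $T$ is an instance of the pattern of a $\Gamma$-tree.

**Proof.** Build a $\Gamma$-tree with one node on its leftmost path for each level. After a block $[a,k,b]$ of that level, let child $k+1$ be the complete tree of height $b$. Since $b\le m+1$, these complete trees use only blocks of F-1.

The new tree has left depth $mD+1$ and right depth $m+1$. So the prefix and suffix in (1) match those of the pattern of $T$.

Place each non-free block at its occurrence from Lemma 3. A stretch of free blocks meets at most $m+2$ levels, because a free block at gate $1$ raises the track and cannot be used from track $m$ or $m+1$. The stretch therefore has at most $\mu$ blocks, including those of the complete trees. It fits into the next copy of $F$. Every remaining gap contains $\#$, so it is nonempty and can be substituted for a variable of (1). □

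We name three kinds of position of a run.

- $\langle1,h\rangle$: it is in level $h$ on track $m-1$.
- $\langle2,h\rangle$: it is in level $h$ on track $m$, and has passed no gate after $c_{N-1}$ in this level.
- $\langle3,Nh+i\rangle$, where $0\le i<N$: it is in level $h$ on track $m+1$, and its next gate is $c_i$.

Free blocks alone lead from the start to $\langle1,m\rangle$. With free blocks inserted as needed, the following moves are available.

| Using | From | To |
|---|---|---|
| free blocks only | $\langle1,h\rangle$ | $\langle2,h+1\rangle$ |
| free blocks only | $\langle3,P\rangle$ | $\langle2,\lfloor P/N\rfloor\rangle$ |
| $A_j$, $j=1,2$ | $\langle j,h\rangle$ | $\langle j,h+1\rangle$ |
| $I$ | $\langle1,h\rangle$ | $\langle3,N(h+1)\rangle$ |
| $S$, or $S'$ if $P$ is dead | $\langle3,P\rangle$ | $\langle3,P+1\rangle$ |
| a reset | $\langle2,h\rangle$ | $\langle1,h+m-1\rangle$ |
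| the closing block of *halt* | $\langle2,h\rangle$ | $\langle1,h\rangle$ |

**Lemma 6:** Let a run be at $\langle1,H-1\rangle$, and let $e_1,\dots,e_l$ $(l\ge0)$ be arbitrary transitions.

1. The run extends over $\sigma(e_1)\cdots\sigma(e_l)$ to $\langle2,H+ml\rangle$.
2. If $M$ does not accept, the run extends over $\sigma(e_1)\cdots\sigma(e_l)\sigma(\mathit{halt})$ to $\langle1,H+m(l+1)-1\rangle$.

**Proof.** Let $H'\ge H$. Call an extension without resets *sufficient for $H'$* if it reaches one of
$$\langle1,h\rangle\text{ with }h\ge H'-1,\qquad \langle2,h\rangle\text{ with }h\ge H',\qquad \langle3,P\rangle\text{ with }P\ge NH'.$$
Such an extension yields one that ends exactly at $\langle2,H'\rangle$. If it is on track $m-1$ in level $H'-1$, cut it there and use free blocks. Otherwise it enters level $H'$ by $A_2$ or $A_3$. Cut it just after that block and use free blocks.

Statement 1 is clear for $l=0$. In all other cases consider three extensions.

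- The first takes every $A_1$.
- The second moves to $\langle2,H\rangle$ and takes every $A_2$.
- The third takes the first $I$ and advances at every $S$.

After each command they are at positions $\langle1,h_1\rangle$, $\langle2,h_2\rangle$ and $\langle3,P\rangle$. The triple $(h_1,h_2,P)$ is $\mathrm{val}(0,0,0,H)$ plus the increments of the commands so far.

For statement 1, put $H'=H+ml$. The final sum $h_1+h_2+P$ is $KH'-1$. If no extension were sufficient, the sum would be at most $KH'-4$. This proves statement 1.

For statement 2, put $H'=H+m(l+1)-1$. It is enough to find an extension sufficient for $H'$ before the last closing block. By Lemma 2, the final sum is $KH'-4$. So one of the three extensions is sufficient unless the final triple is exactly $(H'-2,H'-1,NH'-1)$.

In that case the triple before *halt* is $\mathrm{val}(f,0,0,H+ml)$. If $e_1,\dots,e_l$ were a computation from $(0,0,0)$, it would end in $(f,0,0)$. Since $M$ does not accept, there is a first transition $e_j$ that cannot be executed. We use it to improve one extension.

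Suppose first that $e_j$ starts in the wrong state. By Lemma 2, $P$ is dead after $e_j$. The third extension then gains an extra step from $S'$ in the next command.

Otherwise the triple after $e_j$ has the form (2), where $X,Y$ are the updated counter values. One of four cases occurs.

- **$X<0$.** Apply the next $I$ to the first extension. It reaches $\langle3,N(h_1+1)\rangle$, and $N(h_1+1)\ge N(h_3+1)>P$.
- **$Y<0$.** The third extension moves freely to $\langle2,h_3\rangle$, and $h_3>h_2$.
- **$e_j$ is an $X$-test and $X>0$.** Since $d_3\ge N$, the third extension has passed the gate of the closing block in level $h_3-1$ on track $m+1$. Cut it just before that gate and use the closing block. It reaches $\langle1,h_3-1\rangle$, and $h_3-1>h_1$.
- **$e_j$ is a $Y$-test and $Y>0$.** After its last $A_2$, the second extension can use the closing block. It reaches $\langle3,Nh_2\rangle$, and $Nh_2>P$.

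In every case we obtain an extension strictly ahead of one of the original three, in a position of the same kind. It gains the same increments from the remaining commands, so it is sufficient for $H'$. □

We now show that an accepting computation excludes every $\Gamma$-tree, including those that do not come from runs.

**Lemma 7:** If $M$ accepts, then $W(T)\notin L(\Gamma)$ for some $\Gamma_*$-tree $T$.

**Proof.** Let $e_1,\dots,e_l$ be an accepting computation. By Lemma 4, take $T$ of left depth $l+2$ with trace $\sigma(e_1)\cdots\sigma(e_l)\sigma(\mathit{halt})$. Suppose that $W(T)$ is an instance of the pattern of a $\Gamma$-tree $U$. By (1), $U$ has left depth $m(l+2)+1$ and right depth $m+1$, and its blocks occur in $W(T)$ in order.

The trace contains no reset. By Lemma 3, every block $[a,k,b]$ of $U$ therefore satisfies:

- $b=a$ if $a<m$, and $m-1\le b\le m+1$ if $a\ge m$;
- $a\le m+1$ if $k\ne1$, and $a\le m+2$ if $k=1$.

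The first property gives two facts by induction on the size of a subtree. A subtree of left depth $b\le m$ has right depth $b$. A subtree of left depth $m+1$ has right depth at least $m$, since all its children have right depth at least $m-1$.

Call a junction of $U$ *main* if its node lies on the leftmost path. Its *level* is the left depth of that node. The main blocks of level $m$ are $[m-1,k,m-1]$, and all later main blocks have $b\ge m-1$.

For a main block $[a,k,b]$, let $r$ be the right depth of the child that follows it. The second property above and the right depth of $U$ give $r\le m+1$. Thus
$$r=b,\qquad\text{or}\qquad b=m+1\text{ and }r=m. \tag{3}$$

Scan $W(T)$ from left to right while keeping a triple $(h_1,h_2,P)$, initially $\mathrm{val}(0,0,0,m+1)$. Increase $h_1$ by one at each $A_1$, $h_2$ at each $A_2$, and $P$ at the beginning of each $S$. At the closing block of *halt*, increase both $h_1$ and $h_2$ by one.

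By Lemma 2, after $e_j$ the triple is the value of the current configuration with $H=m+1+mj$. At the end of the scan, $h_2=m(l+2)$. Moreover:

(a) At all times, $h_1<h_2$ and $\lfloor P/N\rfloor\le h_2$.

(b) At each $I$, we have $N(h_1+1)\le P$. During each $S'$, $P$ is live.

(c) At the closing block of an $X$-test, $P=N(h_1+1)$. At that of a $Y$-test, $Nh_2\le P$.

Facts (b) and (c) follow from (2) and N-2. The inequality $h_1<h_2$ holds at both ends of each command, and all copies of $A_2$ in a command precede all copies of $A_1$. Hence it holds throughout.

For the other half of (a), let $h_3$ and $Y$ refer to the beginning of a command. During its $i$-th copy of $S$,
$$\lfloor P/N\rfloor-h_2\ \le\ (h_3+\lambda(i))-(h_3+KY+\kappa(i))\ \le\ -K(Y+\eta)\ \le\ 0 .$$
Here we used Lemma 2 and the monotonicity of $\lambda-\kappa$.

Consider a main block $[a,k,b]$ of level $h\ge m$. Let $i$ be the number of control gates among the gates $1,\dots,k$. We claim that, once this block has been scanned,
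$$b=m-1\Rightarrow h\le h_1,\qquad b=m\Rightarrow h\le h_2,\qquad b=m+1\Rightarrow Nh+i\le P. \tag{4}$$

This holds in level $m$. The three numbers never decrease. By (3) and (a), if (4) holds for a block, it also holds with $r$ in place of $b$. We check each possibility for the next main block.

- Blocks of F-1 at gates other than $1$, and blocks of F-2, preserve the relevant inequality.
- The block $[m,1,m]$ and the blocks of F-3 satisfy (4) by (a).
- The blocks $A_1$ and $A_2$ raise the level by one, and they also raise $h_1$ and $h_2$, respectively.
- The block $A_3$ changes $(h,i)=(h,N)$ into $(h+1,0)$, which preserves $Nh+i$.
- The block $I$ satisfies (4) by (b).
- The closing block of an $X$-test comes after all control gates. Thus $N(h+1)\le P$, and (c) gives $h\le h_1$.
- The closing block of a $Y$-test comes before all control gates. Thus $i=0$, and (c) gives $Nh\le Nh_2\le P$.
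- The closing block of *halt* is reached with $h$ at most the old $h_2$, which is the new $h_1$.

It remains to consider a block $C_j$ in level $h$, taken from a copy of $S$ or $S'$. Go back along the main blocks, passing those of F-2. We reach an emitted block of the same level with third entry $m+1$ and with $i=j$. If that block belonged to the same copy of the list, it would be $C_{j-1}$. But $C_{j-1}$ is listed after $C_j$. So that block precedes the list, and $Nh+j\le P$ held before the list began.

In a copy of $S$, the number $P$ has since increased by one. In a copy of $S'$, the inequality is strict, because $j$ is dead and $P$ is live. In both cases $Nh+j+1\le P$. This proves (4).

By (4) and (a), the last main block has level at most the final value $h_2=m(l+2)$. Its level is the left depth $m(l+2)+1$ of $U$, a contradiction. □

**Proof of Theorem 1.** If $M$ accepts, Lemma 7 gives $L(\Gamma_*)\not\subseteq L(\Gamma)$.

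Suppose that $M$ does not accept, and let $T$ be a $\Gamma_*$-tree of left depth $D$. If $D=0$, its pattern begins with $\mathtt{suss}$, contains $F$ and ends with $\mathtt{vt}$. It is thus an instance of the pattern of the $\Gamma$-tree of height one.

If $D\ge1$, take $E_1,\dots,E_{D-1}$ from Lemma 4, and put $H_j=m+1+mj$. Start a run at $\langle1,H_0-1\rangle$. Divide the sequence after each reset and each $\sigma(\mathit{halt})$. By Lemma 6 and the reset move, the run can reach $\langle1,H_j-1\rangle$ after each such $E_j$.

The remaining part consists of transitions. So the run reaches $\langle2,H_{D-1}\rangle$, where $H_{D-1}=mD+1$. Complete this level with free blocks and apply Lemma 5. Thus every tree pattern of $\Gamma_*$ is an instance of a tree pattern of $\Gamma$, and the inclusion holds.

To pass to $\Sigma$, choose distinct $a,b\in\Sigma$. Let $\chi$ send the $i$-th symbol of $\Delta$ to $ab^ia$ $(i\ge1)$ and fix the variables. Apply $\chi$ to both systems. The instance relation is preserved, so the inclusion still holds when $M$ does not accept.

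When $M$ accepts, take $T$ from Lemma 7. Every occurrence of a codeword $ab^ia$ in $\chi(W(T))$ is aligned with the code. A match with a coded tree pattern of $\Gamma$ would therefore decode to a match of $W(T)$. Hence the inclusion still fails.

Both systems belong to $rEFS$. They are reduced, before and after coding. Indeed, the facts of $\Gamma$ and $\Gamma_*$ generate only strings beginning with $\mathtt u$ and $\mathtt{su}$, respectively, while their recursive rules generate strings beginning with $\mathtt s$ and $\mathtt{ss}$.

The construction is effective, so inclusion is $\Pi_1^0$-hard by Lemma 1. It lies in $\Pi^0_1$ because membership is decidable. □

## 5. Hardness Results on Answering Queries

A subset query asks whether $L(\Gamma)\subseteq L(\Gamma_*)$. A negative answer to a superset or subset query comes with a *counterexample*, that is, a string witnessing the failure of the inclusion.

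**Theorem 2:** Let $|\Sigma|\ge2$. No algorithm, given a target and a query in $rEFS$, answers superset queries, even if counterexamples are not required. No computable function of the sizes of the two systems bounds the length of a shortest counterexample. The same statements hold for subset queries.

**Proof.** The first statement is Theorem 1. A computable bound would let us decide inclusion by finitely many membership tests. For subset queries, exchange the two systems. □

This does not conflict with the learning theorem of [8], where the oracle is supplied. The next proposition shows that, for superset queries, the target must be part of the input in Theorem 2.

**Proposition 1:** For each fixed $\Gamma_*\in rEFS$, the set of $\Gamma\in rEFS$ with $L(\Gamma_*)\subseteq L(\Gamma)$ is decidable.

**Proof.** Inclusion of a context-free language in a regular language is decidable. This settles the queries consisting of facts, and it recognizes the queries $(\pi,\tau)$ with $L(\Gamma_*)\subseteq L(\pi)$.

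Consider any other query $(\pi,\tau)$ with a positive answer. The length of $\pi$ is at most that of a shortest string of $L(\Gamma_*)$. For each such $\pi$, the length of $\tau$ is at most that of a shortest string of $L(\Gamma_*)-L(\pi)$. So these queries form a finite table, up to renaming of variables. □

By Theorem 1, this finite table cannot be computed from the target.

Equivalence behaves differently. For $|\Sigma|\ge5$, the proof of [8, Theorem 2] recovers a reduced system from its language, up to renaming of variables. A reduced form is computable, since deleting a clause leaves a regular language. Equivalence in $rEFS$ is therefore decidable over these alphabets.

## 6. Conclusions

We have shown that inclusion in $rEFS$ is undecidable over every alphabet with at least two symbols. Thus the class is efficiently learnable from superset and membership queries, although no algorithm can answer all superset queries from a description of the target. Table 1 lists the results and two remaining questions.

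**Table 1** Decision problems for $rEFS$.

| Problem | Status |
|---|---|
| Membership; inclusion in a system of facts | Decidable (context-free and regular languages) |
| Equivalence, at least five symbols | Decidable (from [8]) |
| Inclusion, at least two symbols | $\Pi^0_1$-complete (Theorem 1) |
| Inclusion with a fixed left side | Decidable (Proposition 1) |
| Inclusion with a fixed right side | Open |
| Inclusion with boundedly many atoms in the body | Open |
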